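# The Exact Rate Exponent for Estimating LASSO Risk from a Fixed Number of Matrix–Vector Products

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how accurately the squared error of the LASSO can be estimated without computing the LASSO. We consider linear regression with iid Gaussian design, Gaussian noise, proportional dimensions and a fixed regularization parameter. A procedure may access the design only through a fixed number $t$ of rounds of matrix–vector products, with boundedly many arbitrary adaptive queries per round.

We show that the optimal error is $n^{-\gamma_t/2}$, up to arbitrarily small changes in the exponent, where $\gamma_t=\min\{1,\tau_*^2/\tau_t^2\}$. Here $\tau_*$ is the effective noise level of the LASSO and $\tau_t$ is that of Bayes approximate message passing (AMP) at step $t$. The error is measured in the worst case over coefficient sequences whose empirical distribution converges, together with its second moment, to a given law other than the point mass at zero.

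The lower bound holds even if this law and the noise level are known. The matching estimator knows neither. In particular, a finite, problem-dependent number of products attains the exponent $1/2$, which unrestricted access to the data cannot improve.

## 1 Introduction

Consider the linear model

$$y=X\theta_0+w, \tag{1.1}$$

where $\theta_0\in\mathbb R^p$ is unknown, $X\in\mathbb R^{n\times p}$ has iid $\mathsf N(0,1/n)$ entries, $w\sim\mathsf N(0,\sigma^2I_n)$ is independent of $X$, and $n/p\to\delta\in(0,\infty)$. For $\lambda>0$, the LASSO and its squared error are

$$\widehat\theta=\operatorname{argmin}_\theta\Big\{\tfrac12\|y-X\theta\|^2+\lambda\|\theta\|_1\Big\},\qquad L_n=\|\widehat\theta-\theta_0\|^2/p. \tag{1.2}$$

Bayati, Erdogdu and Montanari [BEM13] showed that $L_n$ can be estimated consistently from the data alone. Their formula applies Stein's unbiased risk estimate (SURE) to pseudo-data built from $\widehat\theta$. They also considered its computational cost. Their Remark 3 observes that $O(\log(1/\varepsilon))$ iterations of AMP can replace the exact solution, at the price of an additional error of order $\varepsilon$.

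Later work strengthened these guarantees in several ways. It established uniformity in $\lambda$ [MM21], consistency of tuning by AMP [MMB18], root-$n$ error bounds under suitable conditions [Bel23], and validity of the AMP analysis over many iterations [LW24]. The risk of the iterates of more general algorithms can also be estimated [BT24]. All of these methods assess a vector that has been computed. To assess the LASSO with vanishing error, they must solve (1.2) with vanishing error.

This leaves open how much computation the *number* $L_n$ requires. Celentano, Montanari and Wu [CMW20] and Montanari and Wu [MW22] proved that no first order method with Lipschitz updates estimates $\theta_0$ better than Bayes AMP run for the same number of steps. Those results concern limiting errors for a vector. They give no obstruction here because, as we will see, a single product suffices to estimate $L_n$ consistently. The obstruction appears only in the rate.

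We determine the exponent of that rate. Let $\Theta$ follow the limiting distribution of the entries of $\theta_0$. Let $\mathsf{mmse}(\tau)$ be the Bayes risk for estimating $\Theta$ in Gaussian noise of variance $\tau^2$, and set

$$\tau_1^2=\sigma^2+\mathbb E\Theta^2/\delta,\qquad \tau_{k+1}^2=\sigma^2+\mathsf{mmse}(\tau_k)/\delta. \tag{1.3}$$

Write $R_*$ for the limit of $L_n$ and $\tau_*^2=\sigma^2+R_*/\delta$. With $t$ rounds of products, the best worst-case error for estimating $L_n$ has exponent $\gamma_t/2$, where

$$\gamma_t=\min\{1,\ \tau_*^2/\tau_t^2\}. \tag{1.4}$$

The formula has a simple interpretation. The LASSO risk depends on the empirical distribution of $\theta_0$ through its convolution with a Gaussian of variance about $\tau_*^2$. After $t$ rounds, an algorithm sees this distribution convolved with a Gaussian of variance $\tau_t^2$. If $\tau_t>\tau_*$, it has to deconvolve the difference.

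Such ratios of variances are familiar in deconvolution of linear functionals [BC09], and oscillating perturbations are the standard tool for lower bounds there [Fan91]. Our main task is to show that adaptive access to $X$ reveals nothing more. The two priors that we compare can be distinguished from the full data. We prove that the answers to any $t$ rounds of queries nevertheless have total variation distance tending to zero. The queries may be arbitrary measurable functions, as in the query model of [SER18]. To our knowledge, this is the first determination of how the accuracy of LASSO risk estimation depends on the number of iterations.

Section 2 illustrates (1.4). Section 3 collects the background, and Section 4 states the results. The proofs follow the references.

## 2 Two Examples

**A single product.** For $t=1$, our estimator uses only $y$ and $X^Ty$, and

$$\gamma_1=\min\Big\{1,\ \frac{\delta\sigma^2+R_*}{\delta\sigma^2+\mathbb E\Theta^2}\Big\}.$$

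One product therefore always gives a polynomial rate. It gives the exponent $1/2$ exactly when the LASSO is asymptotically no better than the zero vector. The first simulation in [BEM13] has, in our normalization, $\delta=0.5$, $\sigma^2=0.2$ and $\mathbb E\Theta^2=0.1$. There $\gamma_1=\min\{1,\frac12+5R_*\}$, so one product gives an error smaller than $n^{-1/4}$ at each fixed $\lambda$.

**Small noise.** Suppose that $\Theta$ is nonconstant and sparse enough to lie below the phase boundary of [DMM11]. A suitable choice of $\lambda$ then gives $\tau_*^2=O(\sigma^2)$ as $\sigma\to0$. For fixed $t$, however, $\tau_t$ stays bounded away from zero, because $\mathsf{mmse}(\tau)>0$ for every $\tau>0$. Hence $\gamma_t=O(\sigma^2)$. No fixed number of rounds guarantees a common positive exponent for all problems.

## 3 Background and Notations

### 3.1 Preliminaries and Definitions

Fix $\delta,\sigma,\lambda\in(0,\infty)$ and dimensions $p=p(n)$ with $\delta_n=n/p\to\delta$. Fix also a law $\pi$ on $\mathbb R$ that has a finite second moment and is not the point mass at zero. Model (1.1) is the standard Gaussian design model of [BEM13], divided by $\sqrt n$, with Gaussian noise.

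**Definition 1.** *Deterministic vectors $\theta_0(n)\in\mathbb R^p$ form a* converging sequence with limit $\pi$ *if their empirical distributions $\pi_n$ converge to $\pi$ weakly and in second moment. Equivalently, $W_2(\pi_n,\pi)\to0$.*

**Definition 2.** *A* $t$-round algorithm *receives $y$, $p$, $\lambda$ and an independent random seed. In each of $t$ rounds, it obtains at most $N$ products $X^Tu$ and then at most $N$ products $Xv$. Each query vector, and the final real output, is a measurable function of everything seen so far. The integers $t$ and $N$ are arbitrary but do not depend on $n$.*

Scalar functions act on vectors entrywise, and $\langle x\rangle$ is the average of the entries of $x$. We write $P_V$ and $P_V^\perp$ for the projections onto a subspace $V$ and its orthogonal complement. A random quantity is $\widetilde O(a_n)$ if, for some constant $C$, its norm is at most $a_n(\log n)^C$ with probability tending to one.

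The variable $Z$ is standard normal and independent of $\Theta$. In (1.3), $\Theta\sim\pi$. The function $\mathsf{mmse}$ is continuous and nondecreasing [GWSV11].

### 3.2 The Asymptotic Risk of the LASSO

Let $\eta(x;\xi)=\operatorname{sign}(x)(|x|-\xi)_+$. Given a law $\mu$ and a point $\vartheta=(\tau,\beta)\in(0,\infty)^2$, put $\xi=\lambda\tau/\beta$. With $\Theta\sim\mu$, define

$$m=\mathbb E\big(\eta(\Theta+\tau Z;\xi)-\Theta\big)^2,\qquad d=\mathbb P(|\Theta+\tau Z|\le\xi).$$

The calibrated state evolution equations are

$$\tau^2=\sigma^2+m/\delta,\qquad \beta/\tau=1-(1-d)/\delta. \tag{3.1}$$

**Theorem 3.1** ([BM12]; for the residual, see [BEM13, Eqs. (5.5) and (5.7)]). *For $\mu=\pi$, Eq. (3.1) has a solution $\vartheta_*=(\tau_*,\beta_*)$ such that, along every converging sequence with limit $\pi$,*

$$L_n\to R_*=\delta(\tau_*^2-\sigma^2),\qquad \|y-X\widehat\theta\|/\sqrt n\to\beta_*$$

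*in probability.*

Eq. (3.1) is equivalent to $\Psi=0$, where

$$\Psi(\vartheta;\mu,\delta)=\Big(\frac\beta2\Big[1-\frac{\sigma^2+m/\delta}{\tau^2}\Big],\ \ \beta+\frac{\tau(1-d)}\delta-\frac\tau2-\frac{\sigma^2+m/\delta}{2\tau}\Big). \tag{3.2}$$

### 3.3 Stein's Formula in the Fourier Domain

Let $e=\mathbb E(\xi^2-(\Theta+\tau Z)^2)_+$. Stein's formula for soft thresholding [BEM13, Remark 1] gives

$$m=\tau^2+\xi^2-2\tau^2d-e. \tag{3.3}$$

Thus $\Psi$ depends on $\mu$ only through $(d,e)$. For fixed $\vartheta$, the map $(d,e)\mapsto\Psi$ is affine and invertible. Fourier inversion gives

$$(d,e)=\frac1{2\pi}\int K_\xi(\omega)\,\mathrm e^{-\tau^2\omega^2/2}\,\mathbb E\cos(\omega\Theta)\,\mathrm d\omega, \tag{3.4}$$

where

$$K_\xi(\omega)=\Big(\frac{2\sin\xi\omega}{\omega},\ \frac{4(\sin\xi\omega-\xi\omega\cos\xi\omega)}{\omega^3}\Big).$$

## 4 Main Results

### 4.1 The Lower Bound

**Theorem 4.1.** *Fix $\pi,\delta,\sigma,\lambda$ as in Section 3.1, an integer $t\ge1$, and $\varepsilon>0$. Let $\widehat L$ be the output of any $t$-round algorithm, which may depend on all these parameters. Then there is a converging sequence with limit $\pi$ along which*

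$$\liminf_{n\to\infty}\ \mathbb P\big(|\widehat L-L_n|\ge n^{-\gamma_t/2-\varepsilon}\big)\ge\tfrac12.$$

*With $\gamma_t$ replaced by $1$, the same conclusion holds for every estimator based on the full data $(y,X)$.*

### 4.2 A Matching Estimator

Fix smooth compactly supported functions $f_1=0,f_2,\dots$ that are dense in $C_c(\mathbb R)$ in the supremum norm. Let $\mathcal F_n$ consist of the $f_j$ with $j\le\log n$ for which $f_j,f_j',f_j''$ are all bounded by $\log n$ in absolute value.

**Definition 3.** The estimator $\widehat L_t$ is computed in three steps.

*Step 1: AMP.* Start from $\theta^0=0$ and $z^1=y$. For $k=1,\dots,t$, set

$$y^k=\theta^{k-1}+X^Tz^k,\qquad \widehat\tau_k=\|z^k\|/\sqrt n.$$

If $k<t$, choose $f\in\mathcal F_n$ to minimize the SURE criterion $\widehat\tau_k^2+2\widehat\tau_k^2\langle f'(y^k)\rangle+\langle f(y^k)^2\rangle$, and set

$$\theta^k=y^k+f(y^k),\qquad b_k=\langle1+f'(y^k)\rangle/\delta_n,\qquad z^{k+1}=y-X\theta^k+b_kz^k.$$

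Also set $\widehat\sigma^2=\widehat\tau_1^2-(\|y^1\|^2/p-\widehat\tau_1^2)/\delta_n$.

*Step 2: deconvolution.* For each $\vartheta=(\tau,\beta)$, let

$$(\widehat d,\widehat e)=\frac1{2\pi}\int_{|\omega|\le\sqrt{\log n}/\widehat\tau_t}K_\xi(\omega)\,\mathrm e^{(\widehat\tau_t^2-\tau^2)\omega^2/2}\,\langle\cos(\omega y^t)\rangle\,\mathrm d\omega. \tag{4.1}$$

Define $\widehat\Psi$ by substituting $(\widehat d,\widehat e,\widehat\sigma^2,\delta_n)$ into (3.2) and (3.3).

*Step 3: calibration.* Let $\ell=\log\log n$, and let $\check\vartheta=(\check\tau,\check\beta)$ minimize $\|\widehat\Psi\|$ over $[1/\ell,\ell]^2$. Output $\widehat L_t=\delta_n(\check\tau^2-\widehat\sigma^2)$.

The criterion in Step 1 is that of [BEM13, Theorem 4.1]. Its use for learning a denoiser appears in [GD15], and $\widehat\sigma^2$ is essentially the estimator of [Dic14]. The procedure makes $2t-1$ products in $t$ rounds, and none of these products depends on $\lambda$.

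**Theorem 4.2.** *In the setting of Section 3.1, for every fixed $t\ge1$, every $\varepsilon>0$ and every converging sequence with limit $\pi$,*

$$\mathbb P\big(|\widehat L_t-L_n|\le n^{-\gamma_t/2+\varepsilon}\big)\to1.$$

**Corollary 4.3.** *The integer $t_*=\min\{t:\tau_t\le\tau_*\}$ is finite. Over converging sequences with limit $\pi$, the optimal exponent of $t$-round algorithms equals the full-data exponent $1/2$ if and only if $t\ge t_*$.*

When $\gamma_t<1$, the priors behind Theorem 4.1 give a polynomially small fraction of the coordinates values of polylogarithmic size. Definition 1, like the corresponding definition in [BEM13], allows this. The next result shows that some growth of the entries is necessary.

**Proposition 4.4.** *Suppose in addition that $\|\theta_0(n)\|_\infty\le B$ for a known constant $B$. Then an estimator using only $y$ and $X^Ty$ has error $o_P(n^{-1/2+\varepsilon})$ for every $\varepsilon>0$.*

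**Remark 1.** Our results identify exponents and leave subpolynomial factors undetermined. They do not cover correlated designs, or a number of queries that grows with $n$.

# Supplementary Material

## 5 Proof of Main Results

We first state three auxiliary lemmas, which are proved in Section 7.

**Lemma 5.1.** *Let $\mu_n\to\pi$ weakly. Then $\Psi(\cdot;\mu_n,\delta_n)\to\Psi(\cdot;\pi,\delta)$ in $C^1$ on compact sets, and the limit has an invertible Jacobian at $\vartheta_*$. For large $n$, the map $\Psi(\cdot;\mu_n,\delta_n)$ has a unique zero $\vartheta(\mu_n)=(\tau(\mu_n),\beta(\mu_n))$, and this zero tends to $\vartheta_*$. Moreover, for a constant $c>0$ depending only on $\pi,\delta,\sigma,\lambda$,*

$$\|\Psi(\vartheta;\mu_n,\delta_n)\|\ge c\min\{\|\vartheta-\vartheta(\mu_n)\|,1\}\quad\text{for all }\vartheta\in(0,\infty)^2. \tag{5.1}$$

Write $R_n(\mu)=\delta_n(\tau(\mu)^2-\sigma^2)$ and $\Psi_n=\Psi(\cdot;\pi_n,\delta_n)$.

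**Lemma 5.2.** *Along every converging sequence, $\mathbb P(|L_n-R_n(\pi_n)|>n^{-1/2}\log^2n)\to0$.*

**Lemma 5.3.** *Along every converging sequence, $\widehat\sigma^2=\sigma^2+\widetilde O(n^{-1/2})$. For each $k\le t$, we have $\sigma-o_P(1)\le\widehat\tau_k\le\tau_k+o_P(1)$ and*

$$\sup_{|\omega|\le\log n}\Big|\langle\cos(\omega y^k)\rangle-\mathrm e^{-\widehat\tau_k^2\omega^2/2}\langle\cos(\omega\theta_0)\rangle\Big|=\widetilde O(n^{-1/2}). \tag{5.2}$$

Since Lemmas 5.1 and 5.2 hold along every converging sequence, they hold uniformly over any shrinking $W_2$-neighborhoods of $\pi$. They therefore also apply to a random $\theta_0$, independent of $(X,w)$, for which $W_2(\pi_n,\pi)\to0$ in probability. We call such a prior *admissible*.

### 5.1 Proof of Theorem 4.1

It suffices to prove the probability bound under an admissible prior. Averaging then produces a deterministic converging sequence.

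**The full-data bound.** Take a converging sequence $\theta^\circ$ and let $\theta_0=\theta^\circ+g/\log n$, where $g$ is standard Gaussian. This prior is admissible. The posterior is Gaussian with covariance $(\log^2n\cdot I+X^TX/\sigma^2)^{-1}$, which dominates $I/(2\log^2n)$ with probability tending to one.

On that event, split off an isotropic Gaussian component from the posterior. Given the data, $pL_n$ is then distributed as $\chi^2_{p-1}/(2\log^2n)$ plus an independent variable. The density of $\chi^2_{p-1}$ is $O(p^{-1/2})$. Hence every interval of length $2n^{-1/2-\varepsilon}$ contains $L_n$ with posterior probability $O(n^{-\varepsilon}\log^2n)$. This proves the last assertion of the theorem and the case $\gamma_t=1$.

**Two priors.** Now suppose that $\tau_*<\tau_t$. Choose $\bar\tau\in(\tau_*,\tau_t)$ and $\kappa>0$ such that

$$2\kappa+\frac{\tau_*^2}{2\bar\tau^2}<\min\Big\{\frac12,\ \frac{\gamma_t}2+\varepsilon\Big\}. \tag{5.3}$$

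Put $\rho=n^{-\kappa}$ and $\varsigma=\log^2n$. Let $\omega$ be a frequency, specified below, with $0\le\omega-\sqrt{\log n}/\bar\tau=O(1)$. Define

$$\nu_0=\mathsf N(0,\varsigma^2),\qquad \nu_1(\mathrm dx)=\frac{1+\cos\omega x}{1+\mathrm e^{-\varsigma^2\omega^2/2}}\,\nu_0(\mathrm dx),$$

$$\mu_j=(1-\rho)\pi+(\rho-\rho^2)\nu_0+\rho^2\nu_j,\qquad j=0,1. \tag{5.4}$$

The middle component conceals which coordinates come from the last one.

Since $\rho\varsigma^2\to0$, both priors $\mu_j^{\otimes p}$ are admissible. The functionals $d$ and $e$ have bounded integrands, so $\Psi_n(\vartheta(\mu_j))=O_P(n^{-1/2})$ under prior $j$. Lemmas 5.1 and 5.2 then give

$$L_n=R_n(\mu_j)+\widetilde O(n^{-1/2})\quad\text{under prior }j. \tag{5.5}$$

**Separation of the risks.** Let $\tau$ and $\xi$ be the values at $\vartheta(\mu_0)$. They do not depend on $\omega$. Put $\alpha=\varsigma^2/(\varsigma^2+\tau^2)$. The convolution of $\cos(\omega x)\nu_0(\mathrm dx)$ with $\mathsf N(0,\tau^2)$ has density equal to the $\mathsf N(0,\varsigma^2+\tau^2)$ density multiplied by $\mathrm e^{-\alpha\tau^2\omega^2/2}\cos(\alpha\omega x)$.

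Since $\omega^2/\varsigma^2=O(\omega^{-6})$, the density of $(\mu_1-\mu_0)*\mathsf N(0,\tau^2)$ on $[-\xi,\xi]$ is

$$A_n\big[\cos\omega x+O(\omega^{-6})\big],\qquad A_n=\frac{\rho^2\,\mathrm e^{-\tau^2\omega^2/2}}{\sqrt{2\pi}\,\varsigma}.$$

At the point $\vartheta(\mu_0)$, replacing $\mu_0$ by $\mu_1$ therefore changes $(d,e)$ by

$$(\Delta d,\Delta e)=A_n\big[K_\xi(\omega)+O(\omega^{-6})\big].$$

Linearizing the equation $\Psi=0$ with Lemma 5.1 gives

$$\tau(\mu_1)-\tau(\mu_0)=c_1\Delta d+c_2\Delta e+o(|\Delta d|+|\Delta e|).$$

Here $(c_1,c_2)$ is the first row of the limiting matrix $-(\partial_\vartheta\Psi)^{-1}\partial_{(d,e)}\Psi$. That matrix is invertible, so $(c_1,c_2)\ne0$.

If $c_1\ne0$, choose $\omega$ with $\cos\xi\omega=0$, so that $K_\xi(\omega)=(\pm2/\omega,O(\omega^{-3}))$. If $c_1=0$, choose $\omega$ with $\sin\xi\omega=0$, so that $K_\xi(\omega)=(0,\pm4\xi/\omega^2)$. Both choices are possible because $\xi$ has a positive limit. In either case,

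$$\Delta_n\equiv|R_n(\mu_1)-R_n(\mu_0)|=n^{-2\kappa-\tau_*^2/(2\bar\tau^2)+o(1)}. \tag{5.6}$$

**Indistinguishability.** The central step is the following proposition, proved in Section 6.

**Proposition 5.4.** *For every $t$-round algorithm, the laws of its observations under $\mu_0^{\otimes p}$ and $\mu_1^{\otimes p}$ have total variation distance tending to zero.*

Consequently, under at least one of the two priors, $|\widehat L-R_n(\mu_j)|\ge\Delta_n/2$ with probability at least $1/2-o(1)$. By (5.3) and (5.6), $\Delta_n$ exceeds both $n^{-1/2}$ and $n^{-\gamma_t/2-\varepsilon}$ by a positive power of $n$. Eq. (5.5) completes the proof. ☐

### 5.2 Proof of Theorem 4.2

Compare (4.1) with (3.4) for $\mu=\pi_n$. By (5.2), the retained frequencies contribute an error of

$$\widetilde O(n^{-1/2})\max\{1,n^{(1-\tau^2/\widehat\tau_t^2)/2}\}.$$

The omitted frequencies contribute $\widetilde O(1)\,n^{-\tau^2/(2\widehat\tau_t^2)}$. On $[1/\ell,\ell]^2$, the kernel $K_\xi$ and the coefficients in (3.2) and (3.3) are bounded by powers of $\ell$. Hence, uniformly on this box,

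$$\mathrm{err}(\vartheta)\equiv\|\widehat\Psi(\vartheta)-\Psi_n(\vartheta)\|\le\widetilde O(1)\,n^{-\frac12\min\{1,\tau^2/\widehat\tau_t^2\}}. \tag{5.7}$$

The right side tends to zero uniformly, since $\tau\ge1/\log\log n$. The definition of $\check\vartheta$ and (5.1) give

$$c\min\{\|\check\vartheta-\vartheta(\pi_n)\|,1\}\le\mathrm{err}(\check\vartheta)+\mathrm{err}(\vartheta(\pi_n)). \tag{5.8}$$

It follows first that $\check\vartheta\to\vartheta_*$ in probability. Substituting this and $\widehat\tau_t\le\tau_t+o_P(1)$ into (5.7), we find that the right side of (5.8) is at most $n^{-\gamma_t/2+o_P(1)}$. Lemma 5.2 and the bound on $\widehat\sigma^2$ finish the proof. ☐

### 5.3 Proofs of Corollary 4.3 and Proposition 4.4

*Proof of Corollary 4.3.* The sequence $\tau_k$ decreases to a fixed point $\tau_\infty\ge\sigma$ of (1.3). Let

$$F(\tau)=\sigma^2+\delta^{-1}\mathbb E\big(\eta(\Theta+\tau Z;\lambda\tau/\beta_*)-\Theta\big)^2.$$

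The risk of soft thresholding increases with the absolute value of the mean, so $F(\tau)/\tau^2$ is decreasing. Since $F(\tau_*)=\tau_*^2$, we have $F(\tau)\le\tau^2$ for $\tau\ge\tau_*$.

The posterior mean is real analytic in the observation, whereas soft thresholding is not. Hence $\sigma^2+\mathsf{mmse}(\tau)/\delta<F(\tau)$, which forces $\tau_\infty<\tau_*$. The rest follows from Theorems 4.1 and 4.2. ☐

*Proof of Proposition 4.4.* Let $J=\lceil2\log n/\log\log n\rceil$. Choose a law $\widehat\mu$ on $[-B,B]$ that minimizes

$$\sup_{|\omega|\le\sqrt J}\Big|\int\cos(\omega x)\,\widehat\mu(\mathrm dx)-\mathrm e^{\widehat\tau_1^2\omega^2/2}\langle\cos(\omega y^1)\rangle\Big|.$$

Put $D(\omega)=\int\cos(\omega x)(\widehat\mu-\pi_n)(\mathrm dx)$. By (5.2), with probability tending to one, $|D|\le n^{-1/2+o(1)}$ on $[-\sqrt J,\sqrt J]$.

The Taylor polynomial of $D$ of degree $J-1$ has remainder at most

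$$2(B|\omega|)^J/J!\le n^{-1+o(1)}(|\omega|/\sqrt J)^J.$$

Chebyshev's bound on the growth of a polynomial outside an interval therefore gives

$$|D(\omega)|\le n^{-1/2+o(1)}\max\{1,(2|\omega|/\sqrt J)^J\}\quad\text{for all }\omega.$$

For $\tau\ge1/\ell$, the integral of the last maximum against $\mathrm e^{-\tau^2\omega^2/2}$ is at most $(C\ell)^{J+1}=n^{o(1)}$. Now replace (4.1) by (3.4) evaluated at $\widehat\mu$. Then $\mathrm{err}\le n^{-1/2+o(1)}$ on the whole box, and (5.8) and Lemma 5.2 apply as before. ☐

## 6 Proof of Indistinguishability

This section proves Proposition 5.4. We write $\theta$ for $\theta_0$.

It suffices to consider deterministic algorithms. Indeed, convergence for every sequence of deterministic algorithms implies uniform convergence, and we can then average over the seed. By orthogonalizing queries and adding extra ones, we may assume that each round has exactly $N$ queries of each kind, and that the vectors $u_j$, and likewise the vectors $v_j$, are orthonormal.

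### 6.1 The Law of the Answers

At any stage, let $U$ and $V$ be the spans of the queries made so far. Put

$$\theta_\perp=P_V^\perp\theta,\qquad s^2=\sigma^2+\|\theta_\perp\|^2/n,\qquad r=P_U^\perp(y-XP_V\theta).$$

We use Gaussian conditioning as in [BM11]. The matrix $\bar X=[X,\ w/(\sigma\sqrt n)]$ has iid $\mathsf N(0,1/n)$ entries. Given $\theta$, the vector $y$ is its product with $(\theta,\sigma\sqrt n)$, and each $X^Tu$, together with $y$, determines $\bar X^Tu$.

Thus, given $\theta$ and the past, $P_U^\perp\bar X$ maps the vector $(\theta_\perp,\sigma\sqrt n)$, which has squared norm $ns^2$, to $r$. On the orthogonal complement of this vector and of $V\times\{0\}$, it is a fresh Gaussian matrix. This determines the conditional law of each answer. Initially, $y\sim\mathsf N(0,s^2I_n)$.

For a query $Xv$, the new information is $x=\sqrt nP_U^\perp Xv$, and

$$x\sim\mathsf N\big(br/s^2,\ (1-b^2/s^2)I_{U^\perp}\big),\qquad b=\langle v,\theta\rangle/\sqrt n. \tag{6.1}$$

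For a query $X^Tu$, the new information is $\sqrt nP_V^\perp X^Tu$. Put $a=\langle u,r\rangle/(\sqrt ns^2)$. We add to this answer a conditionally independent $\mathsf N(aP_V\theta,P_V)$ vector and call the sum $z$. We also reveal a conditionally independent noisy copy $\bar a$ of $a$. Then

$$z\sim\mathsf N\Big(a\theta,\ I_p-\frac{\theta_\perp\theta_\perp^T}{ns^2}\Big),\qquad \bar a\sim\mathsf N(a,\iota_n^2),\qquad \iota_n=n^{-1/2-\kappa/4}. \tag{6.2}$$

The algorithm does not use these additions. The *record* $\mathcal T$ consists of $y$ and all the $x_j,z_j,\bar a_j$, and it determines everything the algorithm sees. Its density $P(\mathcal T|\theta)$ is the product of the Gaussian densities above, with each $x_j$ expressed in a measurably chosen orthonormal basis. Define

$$H=\sum_j\bar a_jz_j,\qquad \Gamma=\sum_j\bar a_j^2,$$

$$M(\theta)=\Big(\frac{\|\theta\|^2}n,\ \Big(\frac{\langle v_j,\theta\rangle}{\sqrt n}\Big)_j,\ \Big(\frac{\langle z_j,\theta\rangle}n\Big)_j\Big).$$

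The dimension of $M$ does not depend on $n$. For a fixed record, $s,r,a,b$ depend on $\theta$ only through the first two groups of coordinates of $M(\theta)$.

Let $\mathbb P$ be the joint law of $\theta\sim\mu_0^{\otimes p}$ and the record. We compare it with a reference law $\mathbb Q$ that has the same prior and generates the record as follows.

- Draw all coordinates of a vector $M^\circ$, and all the $\bar a_j$, independently and uniformly from $[-\log n,\log n]$.
- Generate $y$ and the $x_j$ as above, with $M^\circ$ in place of $M(\theta)$. Use a standard Gaussian whenever the formula is undefined or its variance is not positive.
- Generate $z_j\sim\mathsf N(\bar a_j\theta,I_p)$.

The resulting density $Q(\mathcal T|\theta)$ depends on $\theta$ only through $\prod_j\phi(z_j-\bar a_j\theta)$, where $\phi$ is the standard Gaussian density on $\mathbb R^p$. Hence $\mathbb Q$ has the following two properties.

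**(Q1)** Given $\mathcal T$, the $\theta_i$ are independent, with laws proportional to $\mathrm e^{H_ix-\Gamma x^2/2}\mu_0(\mathrm dx)$.

**(Q2)** The $\bar a_j$ are independent of $\theta$. Given $\theta$ and the $\bar a_j$, we have $H\sim\mathsf N(\Gamma\theta,\Gamma I_p)$.

**Lemma 6.1.** *(a) Under $\mathbb P$, let $\theta'$ be any random vector with $M(\theta')-M(\theta)=o_P(\iota_n)$. Then*

$$\log\frac{P(\mathcal T|\theta')}{P(\mathcal T|\theta)}=\langle H,\theta'-\theta\rangle-\frac\Gamma2\big(\|\theta'\|^2-\|\theta\|^2\big)+o_P(1).$$

*(b) For some constant $C$, we have $P(\mathcal T|\theta)\le n^CQ(\mathcal T|\theta)$ with $\mathbb P$-probability tending to one. Consequently, for all events $E$,*

$$\mathbb P(E)\le o(1)+n^C\mathbb Q(E). \tag{6.3}$$

*Proof.* For a fixed record, the quantities $s^2,a,b,r/\sqrt n$ of each stage are smooth functions of $M$. So are

$$\zeta=\langle\theta_\perp,z-a\theta\rangle/n,\qquad \zeta'=\langle\theta,z-a\theta\rangle/n.$$

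Under $\mathbb P$, the norms $\|X\|$, $\|\theta\|/\sqrt n$, $\|y\|/\sqrt n$ and $\|z_j\|/\sqrt n$ are $O_P(1)$, and $s^2\ge\sigma^2$ at every stage. Thus all these functions have first and second derivatives $O_P(1)$, uniformly within distance $n^{-1/2}$ of the true $M$.

The factors for $y$ and the $x_j$ are isotropic Gaussian densities. Their variances are bounded away from zero in probability, since the variance in (6.1) is the ratio of two successive values of $s^2$. At the true $M$, the gradient in $M$ of each log-density has conditional mean zero and conditional variance $O_P(n)$. Its Hessian is $O_P(n)$ in the neighborhood above. Hence a displacement $\Delta M$ within this neighborhood changes the log-density by at most

$$O_P(1)\big(\sqrt n\,\|\Delta M\|+n\|\Delta M\|^2\big). \tag{6.4}$$

By the rank-one inversion formula, the factor for $z$ in (6.2) equals

$$\phi(z-\bar a\theta)\cdot\frac s\sigma\exp\Big\{-\frac{n\zeta^2}{2\sigma^2}+n(a-\bar a)\zeta'+\frac12(a-\bar a)^2\|\theta\|^2\Big\}. \tag{6.5}$$

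At the true $\theta$, we have $\zeta,\zeta'=O_P(n^{-1/2})$ and $a-\bar a=O_P(\iota_n)$. The multiplier of $\phi(z-\bar a\theta)$ in (6.5) is therefore $O_P(1)$. Its logarithm changes by $o_P(1)$ when $M$ changes by $o_P(\iota_n)$. The log-density of $\bar a$ also changes by $o_P(1)$. Together with (6.4), this leaves only the factors $\phi(z_j-\bar a_j\theta)$, and (a) follows.

For (b), restrict the mixture over $M^\circ$ to a cube of side $1/n$ centered at $M(\theta)$. This cube has probability at least $n^{-C}$. On it, the factors for $y$ and the $x_j$ agree with those of $P$ up to a factor $1+o_P(1)$, by (6.4). The factors for the $z_j$ are controlled by (6.5). Each $\bar a_j$ has density at most $\iota_n^{-1}$ under $P$, and density $1/(2\log n)$ under $Q$. Multiplying these bounds proves (b). ☐

We call an event *negligible* if its $\mathbb Q$-probability decays faster than every power of $n$. By (6.3), a negligible event has $\mathbb P$-probability $o(1)$.

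### 6.2 The Signal-to-Noise Ratio after $t$ Rounds

The next lemma is the form of the optimality of Bayes AMP [CMW20, MW22] that our argument needs.

**Lemma 6.2.** *Under $\mathbb P$, we have $\Gamma\le\tau_t^{-2}+o_P(1)$.*

*Proof.* We first show that, at every stage,

$$\sum_{j\text{ so far}}a_j^2+\frac{\|r\|^2}{ns^4}=\frac1{s^2}+o_P(1). \tag{6.6}$$

This holds initially, when $r=y$. A query $X^Tu$ leaves $s$ unchanged and decreases $\|r\|^2$ by $ns^4a^2$, so it preserves (6.6).

A query $Xv$ changes $s^2$ to $s_+^2=s^2-b^2$. By (6.1), it changes $r$ to

$$r_+=r-bx=(s_+^2/s^2)\,r-b\,(s_+/s)\,g,$$

where $g$ is a fresh standard Gaussian vector in $U^\perp$. The second term in (6.6) thus increases by $b^2/(s^2s_+^2)+o_P(1)$. Since $b^2/(s^2s_+^2)=s_+^{-2}-s^{-2}$, this proves (6.6).

Let $\Gamma_k$ and $s_k$ be the values at the end of round $k$. Products with $X^T$ come first in each round, so (6.6) gives $\Gamma_k\le s_{k-1}^{-2}+o_P(1)$. Also $s_0\to\tau_1$ in probability. It remains to show that

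$$\Gamma_k\le\tau_k^{-2}+o_P(1)\quad\text{implies}\quad s_k\ge\tau_{k+1}-o_P(1).$$

Apply Section 6.1 to the algorithm stopped after round $k$. Fix $0<\tau'<\tau_k$ and $B>0$, and work on the event $\Gamma_k\le\tau'^{-2}$. Let $\mathsf{mmse}_B$ be the Bayes risk for the prior $\pi$ under squared loss truncated at $B$. Put

$$\Lambda_i=\inf_x\ \mathbb E_{\mathbb Q}\big[\min\{(\theta_i-x)^2,B\}\,\big|\,\mathcal T\big].$$

By (Q1) and (Q2), given the $\bar a_j$, the $\Lambda_i$ are iid. Their mean is the truncated Bayes risk for $\mu_0$ at noise level $\Gamma_k^{-1/2}$. Since $\mu_0\ge(1-\rho)\pi$, this mean is at least $(1-\rho)\,\mathsf{mmse}_B(\tau')$.

Let $\tilde\theta$ be any function of the record. Apply Hoeffding's inequality to its truncated losses given $\mathcal T$, and then to the $\Lambda_i$ given the $\bar a_j$. Outside a negligible event,

$$\|\theta-\tilde\theta\|^2/p\ge(1-\rho)\,\mathsf{mmse}_B(\tau')-2p^{-1/3}.$$

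A union bound makes this simultaneous for all $\tilde\theta=\sum_jl_jv_j$ with integers $|l_j|\le n$. With $\mathbb P$-probability tending to one, one of these vectors lies within distance $\sqrt{tN}$ of $P_V\theta$. Thus $\|\theta_\perp\|^2/p\ge\mathsf{mmse}_B(\tau')-o_P(1)$.

Finally, $\mathsf{mmse}_B\uparrow\mathsf{mmse}$ as $B\to\infty$. Indeed, for each posterior, Fatou's lemma shows that near-minimizers of the truncated loss remain bounded and that their losses tend to the posterior variance. Monotone convergence then applies. Letting $B\to\infty$ and $\tau'\uparrow\tau_k$ finishes the induction. ☐

### 6.3 Exchanging the Two Priors

*Proof of Proposition 5.4.* Let $S$ be the set of coordinates drawn from the last component of (5.4). The pair $(S,\theta_{S^c})$ has the same law under both priors. Given the record, define

$$Z_{j,i}=\int\mathrm e^{H_ix-\Gamma x^2/2}\nu_j(\mathrm dx),\qquad \nu_{j,i}(\mathrm dx)=Z_{j,i}^{-1}\,\mathrm e^{H_ix-\Gamma x^2/2}\nu_j(\mathrm dx).$$

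Extend $\mathbb P$ and $\mathbb Q$ to include $S$ and a vector $\theta'$. This vector equals $\theta$ outside $S$, and has conditionally independent entries $\theta_i'\sim\nu_{1,i}$ on $S$. The extension does not change the density ratio, so (6.3) remains valid.

Define a law $\mathbb P'$ by reversing the roles of the priors. Draw $(S,\theta')$ from prior 1 and generate the record from $\theta'$. Then set $\theta_{S^c}=\theta'_{S^c}$, and draw $\theta_i\sim\nu_{0,i}$ independently for $i\in S$. The ratio of the density of $\mathbb P'$ to that of $\mathbb P$ is

$$W=\frac{P(\mathcal T|\theta')}{P(\mathcal T|\theta)}\exp\Big\{-\langle H,\theta'-\theta\rangle+\frac\Gamma2\big(\|\theta'\|^2-\|\theta\|^2\big)\Big\}\prod_{i\in S}\frac{Z_{1,i}}{Z_{0,i}}. \tag{6.7}$$

The total variation distance between $\mathbb P$ and $\mathbb P'$ is $\mathbb E_{\mathbb P}(1-W)_+$. Their marginals are the two laws of the record. It therefore suffices to prove that $W\to1$ in $\mathbb P$-probability.

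Put $\chi=(\Gamma+\varsigma^{-2})^{-1}$, so that $\nu_{0,i}=\mathsf N(\chi H_i,\chi)$. By Lemma 6.2 and $\bar\tau<\tau_t$, we may restrict attention to the event

$$\bar\tau^2\le\chi\le\varsigma^2,\qquad |S|\le2\rho^2p.$$

On this event, $\mathrm e^{-\chi\omega^2/2}\le n^{-1/2}$.

**The product in (6.7).** A Gaussian integral gives

$$\frac{Z_{1,i}}{Z_{0,i}}=\frac{1+\mathrm e^{-\chi\omega^2/2}\cos(\omega\chi H_i)}{1+\mathrm e^{-\varsigma^2\omega^2/2}}=1+O(n^{-1/2}).$$

Under $\mathbb Q$, condition on $S$ and the $\bar a_j$. By (Q2), these ratios are independent for $i\in S$. Each is the likelihood ratio of $H_i$ under $\nu_1$ against $\nu_0$, and so has mean one. Hoeffding's inequality gives, outside a negligible event,

$$\Big|\sum_{i\in S}\log\frac{Z_{1,i}}{Z_{0,i}}\Big|\le C\sqrt{|S|/n}\,\log n+C|S|/n=o(1).$$

**The remaining factors.** We verify the hypothesis of Lemma 6.1(a). Under $\mathbb Q$, given $(\mathcal T,S)$, the pairs $(\theta_i,\theta_i')$ with $i\in S$ are independent and have laws $\nu_{0,i}\otimes\nu_{1,i}$. For large $n$ we have $\nu_{1,i}\le3\nu_{0,i}$. Both variables are therefore sub-Gaussian around $\chi H_i$ at scale $O(\varsigma)$.

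For $x\sim\mathsf N(x_0,\chi)$,

$$\big|\mathbb E[(x-x_0)\cos\omega x]\big|\le\omega\chi\,\mathrm e^{-\chi\omega^2/2},$$

$$\big|\mathbb E[((x-x_0)^2-\chi)\cos\omega x]\big|\le\omega^2\chi^2\,\mathrm e^{-\chi\omega^2/2}.$$

Moreover, given $S$ and the $\bar a_j$, each $\chi H_i$ with $i\in S$ is centered Gaussian with variance at most $\varsigma^2$. So $\max_{i\in S}|\chi H_i|\le\varsigma\log n$ outside a negligible event. The first two moments of $\nu_{0,i}$ and $\nu_{1,i}$ then differ by at most $n^{-1/2}(\log n)^C$.

Let $f$ be any of the finitely many vectors $v_j$ or $z_j/\sqrt n$. Each is a function of the record. The sub-Gaussian and Bernstein inequalities give, outside a negligible event,

$$|\langle f,\theta'-\theta\rangle|\le(\log n)^C\|f_S\|,\qquad \big|\|\theta'\|^2-\|\theta\|^2\big|\le(\log n)^C\sqrt{|S|}. \tag{6.8}$$

Now return to $\mathbb P$. Given $\theta$, the record is independent of $S$. Since $\rho^2\nu_0\le\rho\mu_0$, we have $\mathbb P(i\in S\mid\theta,\mathcal T)\le\rho$. Hence $\mathbb E[\|f_S\|^2\mid\theta,\mathcal T]\le\rho\|f\|^2$, and so $\|f_S\|=O_P(\sqrt\rho)$. By (6.8),

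$$M(\theta')-M(\theta)=\widetilde O(n^{-1/2-\kappa/2})=o_P(\iota_n).$$

Lemma 6.1(a) shows that the first two factors in (6.7) have product $1+o_P(1)$. Therefore $W\to1$. ☐

## 7 Proof of Auxiliary Lemmas

These lemmas are quantitative forms of standard facts about state evolution. We prove the versions used above.

### 7.1 Proof of Lemma 5.1

We use the convex–concave potential that appears in [MM21]:

$$\psi(\tau,\beta)=\frac\beta2\Big(\frac{\sigma^2}\tau+\tau\Big)-\frac{\beta^2}2+\frac1\delta\,\mathbb E\min_u\Big\{\frac{\beta u^2}{2\tau}-\beta Zu+\lambda|\Theta+u|\Big\}.$$

The minimizer is $u=\eta(\Theta+\tau Z;\xi)-\Theta$. It satisfies $\mathbb Eu^2=m$ and $\mathbb E[Zu]=\tau(1-d)$. Differentiation therefore gives $\Psi=(\partial_\tau\psi,-\partial_\beta\psi)$.

The minimum is convex in $\tau$, by joint convexity in $(u,\tau)$, and concave in $\beta$. Hence the symmetric part of the Jacobian of $\Psi$ satisfies

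$$\tfrac12(\partial_\vartheta\Psi+\partial_\vartheta\Psi^T)\succeq\operatorname{diag}(\beta\sigma^2/\tau^3,\ 1). \tag{7.1}$$

In particular, the Jacobian is invertible.

After averaging over $Z$, the integrands defining $d$ and $e$ are smooth in $\vartheta$ and continuous in $\Theta$. On compact sets of $\vartheta$, they and their derivatives are bounded uniformly in $\Theta$. Weak convergence thus implies the stated $C^1$ convergence.

By (7.1), for large $n$ we have $\langle\Psi(\vartheta;\mu_n,\delta_n),\vartheta-\vartheta_*\rangle>0$ on the boundary of any fixed small disk around $\vartheta_*$. Brouwer's theorem gives a zero inside the disk. Integrating (7.1) along the segment from that zero to an arbitrary $\vartheta$ proves (5.1), and with it uniqueness. ☐

### 7.2 Proof of Lemma 5.2

We bound the joint density of the LASSO and its subgradient. This density was studied for fixed designs in [Zho14]. We use the Rice formula [AW09, Theorem 6.2], in the following form. Let $F$ be a $C^1$ Gaussian field from an open subset of $\mathbb R^D$ to $\mathbb R^D$. Suppose that its one-point distributions are nondegenerate and that it almost surely has no singular zero. Then the expected number of zeros in a Borel set is the integral over that set of

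$$\mathbb E\big[|\det F'(x)|\ \big|\ F(x)=0\big]\ p_{F(x)}(0).$$

Almost surely, the LASSO solution is unique and has at most $\min(n,p)$ nonzero entries [Tib13], and its residual is nonzero. Fix a support $S$ of size $k\le\min(n,p)$ and signs $v_S$. With $\theta_{S^c}=0$ and $r\ne0$, the optimality equations say that

$$F(\theta_S,v_{S^c},r)=(y-X\theta-r,\ X^Tr-\lambda v)$$

vanishes. This field satisfies the assumptions above, and $|\det F'|=\lambda^{p-k}\det(X_S^TX_S)$. Put

$$h=\theta-\theta_0,\qquad \tau^2=\sigma^2+\|h\|^2/n,\qquad \beta=\|r\|/\sqrt n,\qquad b=\beta/\tau.$$

By Theorem 3.1, we may restrict $(\tau,\beta)$ to a fixed compact neighborhood of $\vartheta_*$. We also impose $\operatorname{sign}(\theta_S)=v_S$ and $\|v\|_\infty\le1$.

**The determinant.** Rotate $\mathbb R^n$ so that $r$ lies along the first coordinate. Given $F=0$, the first row of $X_S$ is $\lambda v_S^T/\|r\|$. The other rows are independent centered Gaussians with covariance at most $I/n$. By the Cauchy–Binet formula and Jensen's inequality, increasing their covariance to $I/n$ can only increase the expected determinant. Evaluating that case gives

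$$\mathbb E[\det(X_S^TX_S)\mid F=0]\le\Big(1+\frac{\lambda^2}{\beta^2}\Big)\frac{n!}{(n-k)!\,n^k}. \tag{7.2}$$

**The density at zero.** We have $y-X\theta\sim\mathsf N(0,\tau^2I_n)$. Integrating this density over the direction of $r$ leaves a chi density for $\beta$. By Stirling's formula, it is at most $C\sqrt n\,b^n\mathrm e^{n(1-b^2)/2}$.

Given $y-X\theta=r$,

$$X^Tr\sim\mathsf N\big(-b^2h,\ \beta^2[I-hh^T/(n\tau^2)]\big).$$

Put $g=\lambda v/\beta+bh/\tau$ and $\bar g=\lambda v/\beta+h/\tau$. The density of $X^Tr$ at $\lambda v$ is $(2\pi\beta^2)^{-p/2}(\tau/\sigma)\mathrm e^{-\mathcal Q/2}$, where

$$\begin{aligned}\mathcal Q&=\|g\|^2+\frac{\langle h,g\rangle^2}{n\sigma^2}\\&\ge\|g\|^2+\frac{2(1-b)\langle h,g\rangle}\tau-\frac{n\sigma^2(1-b)^2}{\tau^2}=\|\bar g\|^2-n(1-b)^2.\end{aligned}$$

Multiply these bounds by (7.2) and $\lambda^{p-k}$, and use $n!\le C\sqrt n(n/\mathrm e)^n$. The density of $(\theta_S,v_{S^c},\beta)$ at the LASSO solution is then at most

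$$Cn\cdot\frac{\mathrm e^{-nb}(nb)^{n-k}}{(n-k)!}\cdot\phi(\bar g)\,\tau^{-k}(\lambda/\beta)^{p-k}. \tag{7.3}$$

**Comparison with soft thresholding.** For fixed $(\tau,\beta)$, the last factor in (7.3) is exactly the density of $(\theta_S,v_{S^c})$ in the model

$$\theta=\eta(\theta_0+\tau\bar g;\xi),\qquad v=(\theta_0+\tau\bar g-\theta)/\xi,\qquad \bar g\sim\mathsf N(0,I_p). \tag{7.4}$$

In (7.3), however, $\tau$ is the function $\tau(h)=(\sigma^2+\|h\|^2/n)^{1/2}$. Regarded as a function of a free variable $\tau$, the logarithm of (7.3) has derivative $O(n)$. At the cost of a factor $Cn$, we may therefore replace its value at $\tau(h)$ by its integral over $|\tau-\tau(h)|\le1/n$.

Sum over supports and signs. The probability that the LASSO has $(\tau,\beta)$ in our neighborhood, with $\|\Psi_n(\tau,\beta)\|>2n^{-1/2}\log n$, is at most

$$Cn^2\sup\ \mathbb E\Big[\frac{\mathrm e^{-nb}(nb)^{n-k}}{(n-k)!}\,\mathbf 1\{k\le n,\ |\tau-\tau(h)|\le1/n\}\Big]. \tag{7.5}$$

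The expectation is under (7.4). The supremum is over $(\tau,\beta)$ in a compact set with $\|\Psi_n(\tau,\beta)\|>n^{-1/2}\log n$.

At each such point, one of the equations (3.1) fails by at least $cn^{-1/2}\log n$. Under (7.4), the coordinates are independent and $|h_i|\le\tau|\bar g_i|+\xi$. If the first equation fails, Bernstein's inequality bounds the probability of the indicator by $C\mathrm e^{-c\log^2n}$. If the second fails, then $|n-k-nb|\ge c\sqrt n\log n$ except with probability $C\mathrm e^{-c\log^2n}$. On that event, the Poisson weight is at most $\mathrm e^{-c\log^2n}$.

Thus (7.5) tends to zero. Since $L_n=\delta_n(\tau(h)^2-\sigma^2)$ at the LASSO solution, (5.1) proves the lemma. ☐

### 7.3 Proof of Lemma 5.3

We follow the conditioning method of [BM11], in the orthonormal form used in [LW24]. Write $\approx$ for equality up to an error $\widetilde O(1)$ in Euclidean norm. All iterates have norm $\widetilde O(\sqrt n)$, by the bounds on $\|X\|$ and on the functions in $\mathcal F_n$.

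Condition on $w$, and put $q_k=\theta^{k-1}-\theta_0$. Apply the Gram–Schmidt procedure to the $q_k$ and to the $z^k$, obtaining orthonormal vectors $v_k$ and $u_k$. If a vector lies in the span of its predecessors, choose any new orthonormal direction measurably. Reveal $Xv_1,X^Tu_1,Xv_2,\dots$ in that order.

On an enlarged probability space, there are independent standard Gaussian vectors $\tilde g_k\in\mathbb R^n$ and $g_k\in\mathbb R^p$, each independent of everything revealed before it, such that

$$\sqrt nXv_k=P^\perp_{u_1,\dots,u_{k-1}}\tilde g_k+\sum_{j<k}u_j\langle g_j,v_k\rangle,$$

$$\sqrt nX^Tu_k=P^\perp_{v_1,\dots,v_k}g_k+\sum_{j\le k}v_j\langle\tilde g_j,u_k\rangle.$$

Collect these vectors as the columns of matrices $U,V,G,\widetilde G$. The inner products $\langle g_j,v_k\rangle$ for $j\ge k$, and $\langle\tilde g_j,u_k\rangle$ for $j>k$, are standard normal and hence $\widetilde O(1)$. Write $q_k=\sqrt nVa_k$ and $z^k=\sqrt nU\alpha_k$, so that $\|\alpha_k\|=\widehat\tau_k$. We obtain

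$$Xq_k\approx\widetilde Ga_k+UG^Tq_k/\sqrt n,\qquad X^Tz^k\approx G\alpha_k+V\widetilde G^Tz^k/\sqrt n. \tag{7.6}$$

The quantities $G^TG-pI$, $\widetilde G^T\widetilde G-nI$, $G^T\theta_0$ and $\widetilde G^Tw$ are all $\widetilde O(\sqrt n)$. Let $G_i$ be row $i$ of $G$, and put $x_i=\theta_{0,i}+\langle G_i,\alpha\rangle$. The averages over $i$ of

$$G_if(x_i),\qquad f'(x_i),\qquad f(x_i)^2,\qquad \cos(\omega x_i) \tag{7.7}$$

differ from their expectations by $\widetilde O(n^{-1/2})$. This holds uniformly over $f\in\mathcal F_n$, $|\omega|\le\log n$ and $\|\alpha\|\le(\log n)^C$, by Bernstein's inequality and a net of mesh $1/n$. It therefore applies to the data-dependent $f$ and $\alpha_k$.

We claim that

$$z^k\approx w-\widetilde Ga_k,\qquad y^k\approx\theta_0+G\alpha_k. \tag{7.8}$$

For $k=1$, the first relation follows from $z^1=w-Xq_1$, the bound on $G^T\theta_0$, and (7.6).

For any $k$, the first relation gives $\widetilde G^Tz^k/\sqrt n\approx-\sqrt na_k$. Then (7.6) gives $X^Tz^k\approx G\alpha_k-q_k$, which is the second relation.

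The second relation gives $q_{k+1}\approx G\alpha_k+f(\theta_0+G\alpha_k)$. By (7.7) and Gaussian integration by parts, $G^Tq_{k+1}/\sqrt n\approx\sqrt n\,b_k\alpha_k$. Hence $Xq_{k+1}\approx\widetilde Ga_{k+1}+b_kz^k$, which is the first relation at step $k+1$. This proves (7.8).

Eq. (5.2) now follows from (7.7) and (7.8). So do the identities

$$\widehat\tau_k^2=\sigma^2+\|q_k\|^2/n+\widetilde O(n^{-1/2}),$$

$$\|y^1\|^2/p=\|\theta_0\|^2/p+\widehat\tau_1^2+\widetilde O(n^{-1/2}).$$

These give the bound on $\widehat\sigma^2$, the lower bound on $\widehat\tau_k$, and $\widehat\tau_1\to\tau_1$.

It remains to propagate the upper bound on $\widehat\tau_k$. Let $\mathcal R(f,\tau,\mu)=\mathbb E(\tau Z+f(\Theta+\tau Z))^2$ with $\Theta\sim\mu$. By (7.7), (7.8) and Stein's formula, both the SURE criterion and the loss $\|y^k+f(y^k)-\theta_0\|^2/p$ equal $\mathcal R(f,\widehat\tau_k,\pi_n)+o_P(1)$, uniformly over $\mathcal F_n$.

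The functions $f_j$ are dense in $L^2$ of every probability measure on $\mathbb R$, so $\inf_j\mathcal R(f_j,\tau,\pi)=\mathsf{mmse}(\tau)$. Each $\mathcal R(f_j,\cdot,\cdot)$ is continuous. Suppose that $\widehat\tau_k\le\tau_k+o_P(1)$. A finite cover of $[\sigma,\tau_k]$ then gives

$$\|q_{k+1}\|^2/p\le\mathsf{mmse}(\tau_k)+o_P(1).$$

Hence $\widehat\tau_{k+1}\le\tau_{k+1}+o_P(1)$, which completes the induction. ☐
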